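# The Cost of Hidden Convexity: Tight Bounds on the Size of Exact Pipeline Queue Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pipeline Queue model of Bandi and Loke expresses transient flow control in a queueing network with $O(|\mathcal S||\mathcal Q|MT^3)$ constraints, where $T$ is the horizon and $M>T$ is the largest delay. We determine how far this size can be reduced. We fix the risk parameter and consider networks with push-fed servers, completion probabilities in $(0,1)$, and a bounded number of delay constraints per queue and period. For every such network with $|\mathcal D|$ decision edges, we show that an exact formulation needs $\Theta(|\mathcal D|MT^2)$ exponential cones in the worst case over initial states and targets. For a single station that can eject jobs, the worst-case minimum is exactly $T(T-1)(3M-T-1)/3$, and the published formulation attains it. The lower bounds are unconditional. They hold even if linear, semidefinite, nonconvex polynomial and integrality constraints are free. The proof counts algebraically independent derivatives of the boundary of the feasible set and uses a theorem of Ax. Finally, we show that exactness is what makes capacity constraints expensive: at any fixed tolerance, those of one server have a safe convex approximation of size $O(MT\log^2T)$.

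*Key words*: Queueing networks, Flow control, Exponential cone, Extended formulations, Lower bounds, Convex optimization

## 1. Introduction

A feasible set with a long description may be the projection of a set with a short one. Since Yannakakis (1991), this has been studied from both sides, by constructing small formulations and by proving that none exist. Most of the lower bounds concern linear and semidefinite programs. Models of risk built on moment generating functions lead instead to the exponential cone, for which the usual tools say little.

### 1.1. Pipeline Queues and Their Size

Bandi and Loke (2018) introduced *Pipeline Queues*, or *P-Queues*, for the transient control of queueing networks. Their model groups jobs by present delay and imposes capacity and delay targets through an exponential disutility. Conditioning backward in time turns each target into a chain of nested perspective constraints. The technique originates in manpower planning (Jaillet et al. 2018) and has since been applied to patient scheduling (Zhou et al. 2022).

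These chains make the model large. A server with one decision edge has $O(MT)$ decision variables, but each of its $T$ capacity constraints runs its own recursion through them. Theorem 3 of Bandi and Loke bounds the total by $O(|\mathcal S||\mathcal Q|MT^3)$ constraints, where $\mathcal S$ and $\mathcal Q$ are the servers and the queues. Their experiments show the computation time rising steeply with $T$.

### 1.2. Formulation Problems

The recursions for different periods use the same variables and nearly the same operations, so one might expect them to share work. We ask two questions.

**(Q1)** How many exponential cones does the best *exact* formulation need?

**(Q2)** Can an *approximate* convex formulation be much smaller?

We know of no earlier lower bound for P-Queue formulations. The closest work falls into three streams.

**Lifts of Convex Sets.** Fawzi et al. (2022) survey obstructions to conic lifts, which come from facial structure and from algebraic degree. Saunderson (2020) uses chains of faces to rule out lifts over products of low-dimensional cones, including exponential cones. The sets we study do have such lifts. Their boundaries are not algebraic, and the number of cones they need far exceeds their dimension.

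**Approximation of the Exponential Cone.** Fawzi et al. (2019) and Ye and Xie (2021) replace one exponential cone by a few semidefinite or second-order cones. Applied cone by cone, this does not reduce the size of a model. Our approximation shares work between cones.

**Exponential Algebra.** Ax (1971) proved the functional version of Schanuel's conjecture, and Kirby (2010) develops its connection with nonsingular systems of exponential equations. For such a system, implicit differentiation shows that the derivatives of a solution stay in one finitely generated field. We borrow this classical idea, together with Ax's differential forms. Grigoriev et al. (1995) used differential algebra to count operations in straight-line programs with exponentials and logarithms. Our setting also allows inequalities, projections and integer variables.

### 1.3. Our Approach: Counting Independent Derivatives

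We show that if a set can be described with $N$ exponentials, then at most $N$ of the partial derivatives of its boundary are algebraically independent over the coordinates. For a P-Queue, three derivatives undo one period of the backward recursion. The boundary therefore reveals every intermediate exponential and logarithm. Ax's theorem shows that these are all independent, so none can be saved.

### 1.4. Contributions and Structure of Paper

All results are for a fixed risk parameter and under Assumptions 1 and 2 below.

1. ***Networks*:** With a bounded number of delay constraints per queue and period, $O(|\mathcal D|MT^2)$ exponential cones suffice. This many are needed whenever the instance has a *tight plan*, that is, an interior plan at which specified constraints bind (Theorem 1). Every network has such instances (Proposition 2). Thus the bound of Bandi and Loke can be improved by a factor of $T$, and no further in the worst case.

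2. ***An exact count*:** For a single station with a tight plan, the published formulation uses the minimum possible number of exponential cones (Theorem 2).

3. ***Approximation*:** For capacity constraints, a fixed tolerance reduces the size to within a factor $O(\log^2T)$ of the number of decision variables (Theorem 3).

We set up the model in §2, answer Q1 in §3 and answer Q2 for capacity constraints in §4. We discuss the scope of the results in §5 and conclude in §6.

**Notation:** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A *box* is a product of open intervals. We write $\operatorname{trdeg}$ for transcendence degree. The exponential cone is
$$\mathcal K=\operatorname{cl}\{\zeta\in\mathbb R^3:\ \zeta_2>0,\ \zeta_2\exp(\zeta_3/\zeta_2)\le\zeta_1\}.$$

## 2. The Pipeline Queue Model and Its Formulations

### 2.1. Model Primitives

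We consider proper and simple P-Queues in the sense of Bandi and Loke. Queues send jobs to servers along *push edges*. Servers release completed jobs along *flow edges*, and the controller removes unfinished jobs along *decision edges*. The set of decision edges is $\mathcal D$. Periods are $t=1,\dots,T$ and delays are $s=0,\dots,M$, with $2\le T<M$. A job whose delay would exceed $M$ leaves the system.

**Assumption 1 (Network).** *Each server $u$ is fed by one push edge and has one outgoing flow edge and $D_u\ge0$ decision edges. Its outgoing edges lead to distinct queues or to the exit $O$, and at most one decision edge leads to $O$. Exogenous arrivals enter at queues, and are nonnegative, bounded and independent of service.*

**Assumption 2 (Service).** *Jobs are served independently. The probability of remaining in service for another period may depend on the server, the time and the delay, and lies in $(0,1)$.*

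Let $X_v^{t,s}$ be the number of jobs with delay $s$ at vertex $v$ at time $t$. The initial state is known. The push $p_u^{t,s}$ is the preset number of jobs with delay $s$ that are moved into server $u$ at time $t$. At a queue, $X_v^{t,s}$ is the inflow at time $t-s$, or the corresponding initial content, less the pushes drawn from it so far.

A *cohort* $c$ is a group of jobs at one server that share an entry time. It has a start time $\tau_c$, a size $\beta_{c,0}$, and $L_c$ steps within the horizon. There are two kinds.

- The initial cohort with delay $s$ has $\tau_c=0$, $\beta_{c,0}=X_u^{0,s}$ and $L_c=\min\{T,M-s\}$.
- The cohort pushed at time $t$ has $\tau_c=t$, $\beta_{c,0}=\sum_sp_u^{t,s}$ and $L_c=T-t$.

A *plan* is a nonnegative vector $(p,\beta,\gamma)$ with
$$\beta_{c,l-1}=\beta_{c,l}+\sum_e\gamma_{c,l,e},\qquad l=1,\dots,L_c, \tag{1}$$
where $e$ ranges over the decision edges of the server. Step $l$ takes place at time $\tau_c+l$. At this step, a fraction $\gamma_{c,l,e}/\beta_{c,l-1}$ of the cohort is dispatched along $e$, and a fraction $\beta_{c,l}/\beta_{c,l-1}$ is retained. Each retained job stays in service with probability $d_{c,l}$ and otherwise completes.

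We drop the index $c$ when it is clear, and put
$$h_l(z)=\log(1-d_l+d_l\,\mathrm e^z).$$
As in the original model, the rule $\log\mathbb E[\exp(z\,\mathrm{Bin}(y,d_l))\mid y]=y\,h_l(z)$ is applied whether or not $y$ is an integer. This convention is part of the definition of the model.

### 2.2. Constraints and the Backward Recursion

Fix the risk parameter $k$. Every constraint of the P-Queue Model (Bandi and Loke 2018, equation (16)) has the form
$$\log\mathbb E\exp(\sigma Z)\le\sigma b,\qquad \sigma=1/(k\theta)>0, \tag{2}$$
where $b$ is a target and $\theta$ is a severity parameter. There are three types.

1. **Capacity constraints:** $Z=\sum_sX_u^{t,s}$ and $b=\kappa_u>0$, for each server and period.
2. **Delay constraints:** $Z=\sum_sa^sX_v^{t,s}$ with real weights $a^s$. Each queue has at most $J$ of these per period, where $J\ge1$.
3. **Push constraints:** $Z=-X_v^{t,s}$ and $b=0$, for each queue, period and delay $s\ge1$.

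The capacity and push constraints share one value of $\sigma$. We write $\mathcal F$ for the set of plans that satisfy all constraints.

Consider a constraint for period $t$ and a cohort with $n=\min\{L_c,t-\tau_c\}\ge1$. The cohort contributes to $\sigma Z$ a weight $g_{l,e}$ per job dispatched along $e$ at step $l$, a weight $g_l$ per job completed at step $l$, and a weight $g_*$ per job in service after step $n$.

**Proposition 1.** *The left side of (2) is an affine function of $p$ plus the sum, over these cohorts, of the values $\xi_1$ given by $\xi_{n+1}=g_*\beta_n$ and*
$$\xi_l=\sum_eg_{l,e}\gamma_{l,e}+\beta_l\log\Big((1-d_l)\,\mathrm e^{g_l}+d_l\,\mathrm e^{\xi_{l+1}/\beta_l}\Big),\qquad l=n,\dots,1. \tag{3}$$
*The last term is zero if $\beta_l=0$.*

*Proof of Proposition 1.* Pushes and fractions are preset, so cohorts are independent of one another and of the arrivals. Let $Y_l$ be the number of jobs of the cohort in service after step $l$. We claim that, given the past, the remaining contribution has log moment generating function $Y_l\,\xi_{l+1}/\beta_l$. This holds for $l=n$. Applying the binomial rule to the $Y_{l-1}\beta_l/\beta_{l-1}$ retained jobs carries the claim from $l$ to $l-1$. Finally, $Y_0=\beta_0$. □

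**Remark 1.** For capacity constraints, (3) is Lemma 4 of Bandi and Loke. For queue constraints, their Lemmas 6 and 7 add the log moment generating functions of the inflows in different periods. Inflows from one cohort are dependent, so we evaluate (2) directly. The distinction does not affect Theorems 2 and 3.

Each step of (3) can be written with two exponential cones (Jaillet et al. 2018; Bandi and Loke 2018, Lemma 2). For $\beta>0$, the inequality $\beta\log((1-d)\mathrm e^g+d\,\mathrm e^{\xi'/\beta})\le\xi$ holds exactly when there are $y_1,y_2$ with
$$(1-d)y_1+dy_2\le\beta,\qquad (y_1,\beta,g\beta-\xi)\in\mathcal K,\qquad (y_2,\beta,\xi'-\xi)\in\mathcal K. \tag{4}$$
For $\beta=0$, system (4) says that $\xi\ge\max\{0,\xi'\}$. This agrees with (3), because all later amounts then vanish. The right side of (3) increases with $\xi_{l+1}$, so its equalities can be relaxed to inequalities.

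### 2.3. Exponential Rank and Tight Plans

**Definition 1.** The *exponential rank* $\operatorname{xr}(C)$ of a set $C\subseteq\mathbb R^m$ is the least $N$ for which
$$C=\{x:\ \exists\,(y,\nu,w)\text{ with }(x,y,\nu,w)\in S\text{ and }\nu_i=\mathrm e^{w_i},\ i=1,\dots,N\},$$
where $S$ is a countable union of semialgebraic sets and $y$ has any finite dimension.

Membership in $\mathcal K$ is a semialgebraic condition on $\zeta$ and one pair $(w,\mathrm e^w)$. Hence any formulation with $N$ exponential cones gives $\operatorname{xr}(C)\le N$, however many linear, semidefinite, polynomial or integrality constraints it also has. The rank cannot increase when we intersect with a semialgebraic set or apply a semialgebraic map.

A lower bound needs some constraints to bind. Order the queues and $O$, with $O$ last. At each server, call the decision edge with the latest head the *spare* edge, and call its other decision edges *marked*. A queue is *marked* if a marked edge enters it.

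**Definition 2.** A plan in $\mathcal F$ is *tight* if the following hold for some such order.

a) At each server with a decision edge, all $\beta_{c,l}$ ($0\le l\le L_c$) and all $\gamma_{c,l,e}$ are positive, and all $T$ capacity constraints hold with equality.

b) At each marked queue and in each period, one delay constraint with $a^0\ne0$ holds with equality.

c) Every other constraint is strict, except possibly push constraints in which all the pushes involved are zero.

The condition $a^0\ne0$ holds for queue length constraints, where $a^s=1$. It also holds for average waiting time constraints, where $a^s=s-W$ with $W>0$.

**Proposition 2.** *Suppose each marked queue has a delay constraint with $a^0\neq0$ in every period. Suppose also that $X_u^{0,s}>0$ and $\kappa_u>\sum_sX_u^{0,s}$ at all servers, and that*
$$X_v^{0,0}>T\sum_{u\text{ fed by }v}\kappa_u$$
*at all queues. Then a tight plan exists for suitable delay targets.*

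*Proof of Proposition 2.* Push nothing into servers without decision edges. Since $0\le h_l(z)\le z$ for $z\ge0$, their capacity constraints are strict.

At the other servers, choose positive values of $\beta_{c,l}$ for $l\ge1$ and of the marked $\gamma_{c,l,e}$, so that (1) gives positive spare amounts for $l\ge2$. Scale all of them by a small $\eta>0$. The capacity constraint for period $t$ then reads $\sigma\sum_sp_u^{t,s}+O(\eta)\le\sigma\kappa_u$, where the $O(\eta)$ term is nonnegative and does not involve $p$. Choose the total push to make this an equality. For small $\eta$, this push and the spare amounts at step 1 are positive.

Draw all pushes from the jobs that initially have delay 0. The push constraints on those jobs are strict, and all others involve only zero pushes. Finally, set the delay targets required in (b) equal to their values under this plan, and set all other delay targets higher. □

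## 3. The Size of Exact Formulations

Let
$$N(M,T)=\tfrac13\,T(T-1)(3M-T-1).$$
Since $2\le T<M$, we have $N(M,T)\ge MT^2/3$.

**Theorem 1.** *Under Assumptions 1 and 2:*

*i. $\mathcal F$ has an exact formulation with linear constraints and at most $4(2J+3)|\mathcal D|MT^2$ exponential cones.*

*ii. If a tight plan exists, then $\operatorname{xr}(\mathcal F)\ge|\mathcal D|\,N(M,T)$.*

We always have $|\mathcal D|\le|\mathcal S|(|\mathcal Q|+1)$, and $|\mathcal D|$ can be of this order. For bounded $J$, the correct worst-case order is therefore $|\mathcal S||\mathcal Q|MT^2$.

A *single station* consists of one queue, fed by exogenous arrivals, and one server whose flow edge and only decision edge lead to the exit. It has no marked edges. A tight plan is then an interior plan that keeps the server at its capacity limit, with slack in the queue constraints.

**Theorem 2.** *Under Assumption 2, a single station with a tight plan has $\operatorname{xr}(\mathcal F)=N(M,T)$. The formulation given by Lemmas 4 and 2 of Bandi and Loke uses exactly this many exponential cones.*

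For example, the minimum is 1,380 cones when $T=10$ and $M=19$, and 4,616,700 cones when $T=100$ and $M=500$. The count is the same for geometric service times as for general ones. Table 1 summarizes our results.

**Table 1.** Formulation sizes, for bounded $J$ and fixed $\sigma$. The lower bounds assume a tight plan.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Network, exact (cones) | $O(\lvert\mathcal D\rvert MT^2)$ | $\lvert\mathcal D\rvert N(M,T)$ |
| Single station, exact (cones) | $N(M,T)$ | $N(M,T)$ |
| Capacity of one server, tolerance $\epsilon$ (total size) | $O(\epsilon^{-1}MT\log^2T)$ | – |

### 3.1. Proof of the Upper Bounds

*Proof of Theorem 1(i).* If $D_u=0$, then $\beta_l=\beta_0$ for all $l$, and (3) makes $\xi_1$ a constant multiple of $\beta_0$. Such a server needs no cones.

Suppose $D_u\ge1$. The server has at most $2M$ cohorts with $L_c\ge1$, and it feeds at most $D_u+1$ queues. A cohort's term in a push constraint depends only on the inflow time $t-s$. Each cohort therefore needs at most
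$$T+(D_u+1)(J+1)T\le(2J+3)D_uT$$
different recursions. Each recursion has at most $T$ steps and each step takes two cones. Summing over servers gives the bound. □

At a single station, the queue constraints are linear in $p$. A capacity recursion with $n$ steps has the linear innermost step $\xi_n=\beta_nh_n(\sigma)$, so it takes $2(n-1)$ cones. Summing over $n\le L_c$ and over the cohorts of the server gives
$$\sum_cL_c(L_c-1)=(M-T+1)T(T-1)+2\sum_{L=0}^{T-1}L(L-1)=N(M,T). \tag{5}$$
This is the published formulation, with its auxiliary variables introduced separately for each period. Theorem 2 therefore follows from Theorem 1(ii).

### 3.2. Proof of the Lower Bound

The proof has four components.

1. A formulation with $N$ exponentials allows at most $N$ independent derivatives (Lemma 1).
2. Near a tight plan, $\mathcal F$ is the epigraph of an analytic map (Lemma 2).
3. The derivatives of this map determine the intermediate values in (3) (Lemma 3).
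4. These values are linearly independent, so that Ax's theorem applies (Lemma 4).

Let $U\subseteq\mathbb R^m$ be a box with coordinates $x$. We work in the field of quotients of real analytic functions on $U$. For an analytic map $G:U\to\mathbb R^{m'}$, let $\mathbb F_G$ be the subfield generated over $\mathbb R(x)$ by the components of $G$ and their partial derivatives of all orders. Put
$$\delta(G)=\operatorname{trdeg}_{\mathbb R(x)}\mathbb F_G.$$

**Lemma 1.** *Let $W\subseteq\mathbb R^{m'}$ be a box containing $G(U)$. If $C=\{(x,b)\in U\times W:\ b\ge G(x)\}$, then $\operatorname{xr}(C)\ge\delta(G)$.*

Lemma 1 does not involve queues, and we prove it in Appendix A. For the rest of this section, fix a tight plan. Call the constraints in Definition 2(a) and (b) *active*.

**Lemma 2.** *After an intersection with a semialgebraic set and an affine change of coordinates, $\mathcal F$ takes the form of the set $C$ in Lemma 1. The coordinates $x$ include all $\beta_{c,l}$ with $l\ge1$ and all marked $\gamma_{c,l,e}$ with $l\ge2$, at the servers with decision edges. The components of $G$ are the left sides of the active constraints, less linear terms in the other coordinates.*

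*Proof of Lemma 2.* For each period and each server with a decision edge, select one positive push. Freeze all other pushes, and eliminate the spare amounts using (1). The free coordinates are now the selected pushes, the $\beta_{c,l}$ with $l\ge1$ and the marked $\gamma_{c,l,e}$, at servers with decision edges.

Near the tight plan, the sign conditions and strict constraints continue to hold. So do the push constraints with zero pushes, since all their weights in (3) are nonpositive. Only the active constraints remain.

Assign a *slack coordinate* to each active constraint. For the capacity constraint $(u,t)$, take the selected push. For the delay constraint $(v,t)$, take $\gamma_{c,1,e}$, where $e$ is a marked edge into $v$ and $c$ is a cohort at its tail with $\tau_c=t-1$ and $L_c\ge1$. Let $y$ be the slack coordinates and $x$ the others. In (3), the variables $\beta_{c,0}$ and $\gamma_{c,1,e}$ enter only the linear term of $\xi_1$. The active constraints therefore read
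$$Ay+G(x)\le\bar b,$$
with $A$ and $\bar b$ constant and $G$ analytic.

List the capacity constraints first. Then list the delay constraints by period and, within a period, by the order of the queues. A capacity constraint contains only its own slack coordinate, with coefficient $\sigma$. The slack coordinate of $(v,t)$ enters $(v,t)$ with coefficient $\sigma a^0\ne0$. Otherwise it enters only constraints of later periods or, through the spare amount, a constraint of period $t$ at a later queue. Hence $A$ is triangular and invertible.

Replace $y$ by $b=\bar b-Ay$. The constraints become $b\ge G(x)$, with equality at the tight plan. Now restrict to small boxes $U$ and $W$ around that plan with $G(U)\subseteq W$. □

We now single out some of the recursions. A *chain* is a triple $(c,e,n)$. Here $c$ is a cohort at a server with a decision edge, $2\le n\le L_c$, and $e$ is either a marked edge of that server or the symbol $0$. The chain is the recursion of $c$ in an active constraint for period $\tau_c+n$: the capacity constraint if $e=0$, and the delay constraint at the head of $e$ otherwise.

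Write $\gamma_{l,0}=\beta_l$. The other outgoing edges of the server do not lead to the head of $e$, so (3) becomes
$$\xi_n=\omega_n\gamma_{n,e},\qquad \xi_l=\omega_l\gamma_{l,e}+\beta_lh_l(\xi_{l+1}/\beta_l)\quad(l<n). \tag{6}$$
For a marked edge, $\omega_l=\sigma a^{n-l}$. For $e=0$, we have $\omega_n=h_n(\sigma)$ and $\omega_l=0$ for $l<n$. In both cases $\omega_n\ne0$.

The *intermediate values* of the chain are
$$z_l=\xi_{l+1}/\beta_l,\qquad H_l=h_l(z_l),\qquad l=1,\dots,n-1.$$
They are analytic functions of $x$. No $z_l$ vanishes identically, since it is strictly monotone in $\gamma_{n,e}$. A server has $D_u$ choices of $e$, so by (5) there are
$$R=|\mathcal D|\,N(M,T)$$
intermediate values in total.

**Lemma 3.** *In every chain, the functions $z_l$, $H_l$, $\mathrm e^{z_l}$ and $\mathrm e^{H_l}$ are algebraic over $\mathbb F_G$.*

*Proof of Lemma 3.* Let $\mathbb K$ be the field of functions algebraic over $\mathbb F_G$. It is closed under partial differentiation, as one sees by differentiating a minimal polynomial.

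The value $\xi_{l+1}$ does not involve $\beta_l$. Hence (6) gives
$$\varphi_l:=\partial\xi_l/\partial\beta_l=H_l-z_l\,h_l'(z_l),\qquad l<n.$$
Other cohorts do not involve $\beta_{c,1}$, so $\varphi_1$ is a partial derivative of a component of $G$. Thus $\varphi_1\in\mathbb K$.

Suppose $\varphi_l\in\mathbb K$, and write $z=z_l$ and $\pi=h_l'(z)$. Then $h_l''=\pi(1-\pi)$ and $h_l'''=\pi(1-\pi)(1-2\pi)$. The operator $\Delta=-\beta_l\,\partial/\partial\beta_l$ preserves $\mathbb K$ and satisfies $\Delta z=z$. Therefore $\mathbb K$ contains
$$P=-\Delta\varphi_l=z^2\pi(1-\pi)\qquad\text{and}\qquad Q=\frac{\Delta P}{P}-2=z(1-2\pi).$$
These satisfy the identity
$$Q^2+4P=z^2,$$
so $z\in\mathbb K$. It follows in turn that $\mathbb K$ contains
$$\pi=\frac{1-Q/z}{2},\qquad \mathrm e^{z}=\frac{(1-d_l)\pi}{d_l(1-\pi)},\qquad H_l=\varphi_l+z\pi,\qquad \mathrm e^{H_l}=1-d_l+d_l\mathrm e^z.$$
Finally, $\xi_{l+1}=\beta_lz\in\mathbb K$. If $l+1<n$, differentiating gives $\varphi_{l+1}\in\mathbb K$, and the induction continues. □

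**Lemma 4.** *No nontrivial linear combination of the $R$ intermediate values is constant on $U$.*

*Proof of Lemma 4.* For $l\ge2$, let $r_l=\beta_l/\beta_{l-1}$ and $\alpha_{l,e}=\gamma_{l,e}/\beta_{l-1}$, so that $\alpha_{l,0}=r_l$. The ratios $r_l$ and the marked $\alpha_{l,e}$, over all cohorts, range over an open set. By (6),
$$z_{n-1}=\omega_n\alpha_{n,e},\qquad z_{l-1}=\omega_l\alpha_{l,e}+r_lh_l(z_l)\quad(2\le l<n).$$
These expressions are analytic for all real values of the ratios. A combination that is constant on $U$ is therefore constant for all such values.

Suppose such a combination is nontrivial, and call a chain *present* if it has a nonzero coefficient. Choose $(c,e)$ from a present chain, with $e\ne0$ if possible. Take the largest $n$ for which $(c,e,n)$ is present. In that chain, take the largest $l$ for which the coefficients $(q,q')$ of $z_l$ and $H_l$ are not both zero.

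The ratio $\rho=\alpha_{c,n,e}$ occurs in no other present chain. Indeed, if $e\ne0$, it occurs only in chains $(c,e,n')$ with $n'\ge n$. If $e=0$, only capacity chains are present, and among those it occurs only in $(c,0,n')$ with $n'\ge n$.

Let $\rho$ vary and fix all other ratios. In cohort $c$, set the other marked ratios to 0, set $r_i=0$ for $i\le l$, and set the remaining $r_i$ to 1. In the chosen chain, $z_i=H_i=0$ for $i<l$, while
$$z_l=h_{l+1}\circ\cdots\circ h_{n-1}(\omega_n\rho)$$
ranges over an interval. So $qz+q'h_l(z)$ is constant on an interval. Since $h_l$ is strictly convex, $q=q'=0$, a contradiction. □

We use the following case of Ax (1971, Theorem 3); see also Kirby (2010, Theorem 5.1).

**Ax's Theorem.** *Let $w_1,\dots,w_R$ be real analytic on a box $U$, and suppose that no nontrivial rational linear combination of them is constant. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(w_1,\dots,w_R,\mathrm e^{w_1},\dots,\mathrm e^{w_R})\ge R+\operatorname{rank}(\partial w_i/\partial x_j).$$

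*Proof of Theorem 1(ii).* The claim is trivial if $\mathcal D$ is empty. Otherwise, let $w$ list the intermediate values, and let $m_0$ be the rank of their Jacobian. By Lemma 4 and Ax's theorem, $\mathbb R(w,\mathrm e^w)$ has transcendence degree at least $R+m_0$ over $\mathbb R$.

The gradients of the generators of this field span a space of dimension $m_0$. Adjoin, one at a time, $m-m_0$ coordinates whose gradients extend this space to dimension $m$. A function algebraic over a field has its gradient in the span of the gradients of the generators. Each new coordinate is therefore transcendental over the preceding field. Thus
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,w,\mathrm e^w)\ge R+m,\qquad\text{that is,}\qquad \operatorname{trdeg}_{\mathbb R(x)}\mathbb R(x,w,\mathrm e^w)\ge R.$$
Lemma 3 now gives $\delta(G)\ge R$. By Lemmas 2 and 1,
$$\operatorname{xr}(\mathcal F)\ge\operatorname{xr}(C)\ge\delta(G)\ge R.\qquad\square$$

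## 4. Approximate Formulations of Capacity Constraints

Theorem 2 says that the recursions for different periods cannot share a single exponential. They can share most of their work if a small error is allowed.

**Theorem 3.** *Under Assumptions 1 and 2, fix a server with capacity $\kappa$ and let $\epsilon\in(0,1]$. There is a system of*
$$O\big((1+\sigma)\,\epsilon^{-1}MT\log^2T\big)$$
*linear constraints, exponential cones and auxiliary variables with the following properties.*

*i. Every plan that extends to a solution meets all $T$ capacity constraints of the server.*

*ii. Every plan that meets these constraints with capacity $\mathrm e^{-\epsilon\sigma}\kappa$ extends to a solution.*

The capacity lost is at most $\epsilon\sigma\kappa$. In the square-root staffing regime, where $\sigma$ is of order $\kappa^{-1/2}$, this is $O(\epsilon\sqrt\kappa)$.

The construction replaces a block of consecutive steps by a few tangent lines. Their slopes are constants and their intercepts are convex in the plan, so all periods can use the same lines. The blocks are the standard dyadic ones for prefix queries (Fenwick 1994).

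Fix a cohort and let $B_l(\xi)=\beta_lh_l(\xi/\beta_l)$. For an integer interval $I=[i,j]$, put
$$\Phi_I=B_i\circ\cdots\circ B_j,\qquad \bar d_I=\prod_{l\in I}d_l.$$
We consider $\Phi_I$ on $[0,\sigma\beta_j]$. There it is increasing and convex, with $0\le\Phi_I(\xi)\le\xi$. The cohort contributes $F_n=\Phi_{[1,n]}(\sigma\beta_n)$ to the capacity constraint for period $\tau_c+n$, for $1\le n\le L_c$.

**Lemma 5.** *Suppose $\beta_j>0$. For $0\le\xi\le\sigma\beta_j$ and $\eta\ge0$,*
$$\bar d_I=\Phi_I'(0)\le\Phi_I'(\xi)\le\mathrm e^{\sigma}\bar d_I,\qquad \Phi_I(\mathrm e^{-\eta}\xi)\ge\mathrm e^{-(1+\sigma)\eta}\,\Phi_I(\xi).$$

*Proof of Lemma 5.* Let $z_j=\xi/\beta_j$ and $z_{l-1}=r_lH_l$, where $H_l=h_l(z_l)$ and $r_l=\beta_l/\beta_{l-1}\le1$. Since $\log h_l'(z)=\log d_l+z-h_l(z)$,
$$\log\Phi_I'(\xi)=\log\bar d_I+\sum_{l\in I}(z_l-H_l).$$
Use a dot for the derivative in $\xi$. We have $0\le\dot H_l\le\dot z_l$ and $\dot z_{l-1}\le\dot H_l$, so the sum telescopes to give
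$$0\le(\log\Phi_I')'\le\dot z_j=1/\beta_j.$$
This proves the first claim. It also gives, with $z=\xi/\beta_j$,
$$\Phi_I(\xi)\ge\Phi_I'(\xi)\int_0^\xi\mathrm e^{-(\xi-\zeta)/\beta_j}\,d\zeta=\Phi_I'(\xi)\,\beta_j(1-\mathrm e^{-z}).$$
Hence $\xi\Phi_I'(\xi)/\Phi_I(\xi)\le z/(1-\mathrm e^{-z})\le1+\sigma$ for $\xi>0$. Integrating in $\log\xi$ proves the second claim. □

*Proof of Theorem 3.* Let $\Lambda=\lfloor\log_2T\rfloor+1$, $K=\lceil\Lambda(1+\sigma)/\epsilon\rceil$ and $\eta=\sigma/K$.

*One block.* For each dyadic interval $I=[i,j]\subseteq[1,L_c]$ and each $a=0,\dots,K-1$, define
$$y_{I,a}=\bar d_I\mathrm e^{a\eta},\qquad \mu_{I,a}=\min_{0\le\zeta\le\sigma\beta_j}\{\Phi_I(\zeta)-y_{I,a}\zeta\},\qquad \Psi_I(\xi)=\max_a\{y_{I,a}\xi+\mu_{I,a}\}.$$
We claim that $\mathrm e^{-\eta}\Phi_I\le\Psi_I\le\Phi_I$ on $[0,\sigma\beta_j]$. The upper bound is immediate, and the case $\beta_j=0$ is trivial.

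For the lower bound, Lemma 5 provides a slope $y=y_{I,a}$ with $y\le\Phi_I'(\xi)\le\mathrm e^\eta y$, and a point $\zeta\in[0,\xi]$ with $\Phi_I'(\zeta)=y$. This point attains $\mu_{I,a}$. By convexity,
$$\Psi_I(\xi)\ge\Phi_I(\zeta)+y(\xi-\zeta)\ge\Phi_I(\zeta)+\mathrm e^{-\eta}\big(\Phi_I(\xi)-\Phi_I(\zeta)\big)\ge\mathrm e^{-\eta}\Phi_I(\xi).$$

*Composition.* Split $[1,n]$ into consecutive dyadic intervals $I_1,\dots,I_q$ with $q\le\Lambda$. Put
$$\tilde F_n=\Psi_{I_1}\circ\cdots\circ\Psi_{I_q}(\sigma\beta_n).$$
All arguments lie in $[0,\sigma\beta_n]$, and hence in the required domains. Starting from $F_n$, replace $\Phi_{I_q},\dots,\Phi_{I_1}$ by $\Psi_{I_q},\dots,\Psi_{I_1}$ in this order. At each replacement, the maps to the left form one exact block or the identity. By Lemma 5, the value falls by a factor of at most $\mathrm e^{(1+\sigma)\eta}$. Since $\Lambda(1+\sigma)\eta\le\epsilon\sigma$, we obtain
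$$F_n\le\mathrm e^{\epsilon\sigma}\tilde F_n\le\mathrm e^{\epsilon\sigma}F_n.$$
Use $\mathrm e^{\epsilon\sigma}\tilde F_n$ in place of $F_n$ in every capacity constraint. The remaining term $\sigma\sum_sp_u^{t,s}$ is nonnegative, so (i) and (ii) follow.

*Size.* The inequality $\hat\mu_{I,a}\ge\mu_{I,a}$ is expressed by a variable $\zeta\in[0,\sigma\beta_j]$ and $|I|$ copies of (4). The dyadic intervals have total length at most $\Lambda T$, so all intercepts together need size $O(K\Lambda T)$. Given the variables $\hat\mu_{I,a}$, the epigraph of each $\tilde F_n$ takes at most $K\Lambda$ linear inequalities. These relaxations are exact because all slopes are positive. Thus one cohort needs size $O(K\Lambda T)$, and there are at most $2M$ cohorts with $L_c\ge1$. □

## 5. Discussions

**Other variables and other cones.** Near a tight plan, the routing proportions of Bandi and Loke and our variables determine each other semialgebraically. The lower bounds therefore hold in either set of variables. Passing to the logarithms of the $O(MT)$ variables of a single station can save at most $O(MT)$ exponentials, because Definition 1 lets us undo the change at one equation per variable.

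Power cones with irrational exponents do not help either. The proof of Lemma 1 uses only that the functions $\log\nu_i-w_i$ have rational differentials, and this is also true of $\log\nu_i-a\log w_i$. The bounds thus apply to the combined number of exponential and power cones.

**Scope.** The lower bounds concern exact descriptions of the feasible set. They are not bounds on the running time of algorithms such as cutting plane methods, and they need not survive restrictions on the policy. Theorem 3 covers capacity constraints only. We do not know whether delay constraints with arbitrary weights have approximations of near-linear size. For general networks, the constant factor between the two bounds in Theorem 1 also remains open.

## 6. Conclusions

Under our assumptions and with a bounded number of delay constraints, each decision edge of a P-Queue costs $\Theta(MT^2)$ exponential cones in the worst case. For a single station with a tight plan, the known formulation is optimal to the last cone. Further savings must come from restricting the model or giving up exactness. For capacity constraints, giving up exactness removes a factor of $T$, up to logarithms.

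## A. Proof of Lemma 1

A manifold, map or vector field is *Nash* if it is both analytic and semialgebraic. We use these standard facts (Bochnak et al. 1998, Chapter 2).

- Sets defined by first-order formulas over semialgebraic data are semialgebraic.
- A semialgebraic set is a finite disjoint union of Nash submanifolds.
- If $\Sigma'$ is a semialgebraic subset of a Nash manifold $\Sigma$, then $\Sigma'$ minus its interior in $\Sigma$ has dimension less than $\dim\Sigma$.
- The image of a Nash map whose rank is everywhere at most $r$ has dimension at most $r$.
- A semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ lies in the zero set of a nonzero polynomial.

We also use that an analytic function on a box vanishes identically if its zero set is not Lebesgue null.

*Proof of Lemma 1.* Take a representation of $C$ as in Definition 1, with $N$ exponentials and a set $S$ of points $(x,b,y,\nu,w)$. We may assume that $\nu>0$ and $x\in U$ throughout $S$. Put
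$$\lambda_i=\log\nu_i-w_i.$$
Then $C$ is the projection of $S\cap\{\lambda=0\}$. The differentials $d\lambda_i=d\nu_i/\nu_i-dw_i$ have rational coefficients.

*Step 1: a minimal piece of $S$.* For each $x\in U$, choose a point $P(x)\in S\cap\{\lambda=0\}$ that projects to $(x,G(x))$. Call $\Sigma\subseteq S$ *heavy* if $\{x:P(x)\in\Sigma\}$ is not Lebesgue null. No measurability is needed here. If countably many sets cover a heavy set, then one of them is heavy.

Let $\Sigma$ be a heavy semialgebraic subset of $S$ of least dimension. We may take it to be a Nash manifold. If a semialgebraic set $\Sigma'\subseteq\Sigma$ is heavy, then so is its interior in $\Sigma$, because the rest of $\Sigma'$ has smaller dimension. We may then replace $\Sigma$ by that interior. Call this operation *shrinking*.

*Step 2: coordinates.* Restrict all differentials to the tangent spaces of $\Sigma$. Linear dependence among the $d\lambda_i$ and the differentials of ambient coordinates is a semialgebraic condition on the point. By shrinking, we may assume that the same subsets of these differentials are independent at every point.

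The rank of $dx$ must be $m$. Otherwise the projection of $\Sigma$ to $U$ would be null, and $\Sigma$ would not be heavy. Choose $I\subseteq\{1,\dots,N\}$ so that $(dx,d\lambda_I)$ is a basis for the span of $(dx,d\lambda)$. Then choose ambient coordinates $\chi$ so that $(dx,d\lambda_I,d\chi)$ is a basis for the cotangent space. The functions $(x,\lambda_I,\chi)$ are local analytic coordinates everywhere on $\Sigma$.

*Step 3: minimality of $b$.* Suppose $P(x_0)\in\Sigma$. By the constant rank theorem, the set $\Sigma\cap\{x=x_0,\ \lambda=0\}$ is a manifold with tangent space $\ker(dx,d\lambda)$. It projects into $C$. So $b_j\ge G_j(x_0)$ on it for every $j$, with equality at $P(x_0)$. Hence at $P(x_0)$,
$$db_j\in\operatorname{span}(dx,d\lambda_I)\qquad\text{for all }j. \tag{7}$$
Condition (7) is semialgebraic and holds on a heavy subset of $\Sigma$. By shrinking, we may assume that it holds on all of $\Sigma$.

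Cover $\Sigma$ by countably many charts in which $(x,\lambda_I,\chi)$ ranges over a box. By (7), in each chart $b=\Gamma(x,\lambda_I)$ for some analytic map $\Gamma$. One chart is heavy. In that chart, $G(x)=\Gamma(x,0)$ on a set that is not null, and hence on the whole $x$-box.

*Step 4: counting.* Let $\partial_1,\dots,\partial_m$ be the vector fields on $\Sigma$ dual to $dx$ in the basis $(dx,d\lambda_I,d\chi)$. The basis is Nash, so these vector fields are Nash. In each chart they are the partial derivatives in $x$ with $\lambda_I$ and $\chi$ held fixed.

Every iterated derivative $\partial^{\mathbf a}b_j$, including $b_j$ itself, is therefore a Nash function on $\Sigma$. In each chart it depends only on $(x,\lambda_I)$. In the heavy chart, it equals $\partial^{\mathbf a}G_j(x)$ when $\lambda_I=0$.

Take any $N+1$ such derivatives $f_0,\dots,f_N$. The Nash map
$$(x,f_0,\dots,f_N):\Sigma\to\mathbb R^{m+N+1}$$
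has rank at most $m+|I|\le m+N$. Some nonzero polynomial therefore vanishes on its image. Setting $\lambda_I=0$ in the heavy chart gives a nonzero polynomial relation between $x$ and the corresponding $N+1$ derivatives of $G$. The relation holds on a box, and hence on all of $U$.

Thus any $N+1$ generators of $\mathbb F_G$ are algebraically dependent over $\mathbb R(x)$, and $\delta(G)\le N$. □
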